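# The Iterations-times-Subsets Rule for Ordered Subsets EM with Smooth Images and Parallel Projections

Claude

*Autonomous unpublished manuscript*

*Abstract*— **One pass of ordered subsets EM (OS-EM) through $n$ subsets is routinely treated as $n$ iterations of EM. We prove this rule for the unrelaxed nonlinear algorithm. The setting is $p$ equally spaced, unattenuated parallel projections of a positive image of Sobolev smoothness $s>5$, with subsets of $q=p/n$ views taken in bit-reversed order.**

**Provided the EM iterates themselves stay smooth and bounded away from zero, and $q$ exceeds a constant, both algorithms have error $O(k^{-s})$ after $k\le p$ steps, while they differ from each other by only $O(q^{-\gamma}k^{-s})$, with $\gamma>0$. No constant depends on the number of subsets. We prove the proviso when the starting image is near the true one. This includes a uniform start at low contrast.**

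**The data may be inconsistent. Band-limited Poisson noise is allowed up to the level at which $p$ steps attain the minimax rate. The rule fails if the subsets are taken in order of acquisition.**

*Keywords*— **EM algorithm, emission tomography, ordered subsets, bit reversal, Radon transform.**

## I. Background

Hudson and Larkin [1] accelerated the EM algorithm of Shepp and Vardi [2] by applying it to one subset of the projections at a time. Their simulations showed more than a gain in speed. Thirty-two iterations of EM, sixteen with two subsets, and a single iteration with thirty-two subsets all produced nearly the same picture. This observation has become a working rule: a reconstruction is specified by the product of its iterations and its subsets.

The explanation offered in [1] supposes that all subsets have the same Fisher information. In tomography this is far from true. A few views are blind to most fine detail, and different subsets are blind to different detail.

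Later theory has mainly concerned limits. Byrne [3] obtained convergence with exact data by rescaling. Browne and De Pierro [4] and Ahn and Fessler [5] treated noisy data by relaxation, and Kereta et al. [6] by variance reduction. Closest to our setting, Haltmeier, Leitão and Resmerita [7] proved monotonicity and regularization properties of continuous OS-EM, for kernels bounded above and below. We know of no earlier result that compares the iterates of OS-EM and EM uniformly in the number of subsets. That is the comparison practice relies on, since both algorithms are stopped early.

The order of projections has been studied chiefly for the linear algebraic reconstruction technique. Hamaker and Solmon [8] and Natterer [9] analysed it on invariant spaces of polynomials. Well-spread orders were proposed and tested by Herman and Meyer [10], Guan and Gordon [11], and Mueller et al. [12]. We use the same polynomial spaces, although OS-EM does not leave them invariant.

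This paper proves the rule under stated smoothness conditions. Section II defines the model, and Section III the subsets and their order. Section IV contains the comparison with EM. Section V treats Poisson counts, and Section VI discusses scope. Proofs are in the Appendix.

## II. OS-EM for Parallel Projections

Images are functions on the unit disc, with area normalized to one. A *ridge function* at angle $\theta$ depends on the position $r$ only through $r\cdot e_\theta$, where $e_\theta=(\cos\theta,\sin\theta)$. Let $P_\theta x$ be the ridge function obtained by averaging $x$ along the chords perpendicular to $e_\theta$. This is the projection of $x$ divided by chord length. Opposing projections count as one view.

The views are $\theta=\pi l/p$, for $0\le l<p$. The true image is $f$, and the data are ridge functions
$$y_\theta=P_\theta f+\xi_\theta ,$$
where $\xi_\theta$ is noise. Write $\operatorname{avg}_S$ for the mean over $\theta\in S$, and $\operatorname{avg}$ for the mean over all $p$ views.

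Given $x^0>0$ and subsets $S_0,S_1,\dots$, the algorithm of [1] is
$$x^{k+1}=x^k\,\operatorname{avg}_{S_k}\frac{y_\theta}{P_\theta x^k}.\tag{1}$$
We call (1) a *step*, and $n$ steps through $n$ disjoint, exhaustive subsets a *pass*. Standard EM uses every view at every step. Its iterates, from the same start and the same data, are denoted $\hat x^k$.

To measure smoothness, let $V_m$ be the space of polynomials of degree $m$ orthogonal to all those of lower degree. It has dimension $m+1$. If $h_{(m)}$ is the component of $h$ in $V_m$, put
$$\Lambda h=\sum_m(m+1)h_{(m)},\qquad \|h\|_\alpha=\|\Lambda^\alpha h\|_{L^2}.$$
Thus $\|\cdot\|_0$ is root mean square error, and $\|\cdot\|_\alpha$ is a Sobolev norm of order $\alpha$. It is finite for functions with $\lceil\alpha\rceil$ continuous derivatives on the closed disc. The supremum norm is $\|\cdot\|_\infty$.

## III. Subsets in Bit-Reversed Order

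Let $p=nq$, with $n$ a power of two. If $k\bmod n$ has binary expansion $\sum_j k_j2^j$, set
$$\beta_k=\sum_j k_j2^{-j-1},\qquad S_k=\{\pi(l+\beta_k)/q:\ 0\le l<q\}.\tag{2}$$

Examples:

1. *Standard EM* is the case $n=1$.
2. *One view per subset* gives $0^\circ,90^\circ,45^\circ,135^\circ,22.5^\circ,\dots$, the order used in [1].
3. *Acquisition order* uses the same subsets as (2), but with $\beta_k=(k\bmod n)/n$.

Order (2) is assumed unless otherwise stated. A *window* is a set of steps $\{aL,\dots,(a+1)L-1\}$, with $a$ an integer and $L$ a power of two. If $L\le n$, its subsets together form $Lq$ equally spaced views. If $L\ge n$, it uses each of the $p$ views $L/n$ times. This is the only property of the order that we need.

## IV. Relationship with Standard EM

Fix $s>5$ and $R\ge1$. We use three assumptions.

**(A1)** *Smooth positive images.* $\|\log f\|_s\le R$ and $\|\log x^0\|_s\le R$.

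**(A2)** *Noise level.* $\sum_\theta\big(\|\xi_\theta\|_s^2+p^{2s}\|\xi_\theta\|_0^2\big)\le R^2$.

**(A3)** *EM stays smooth.* $\|\log\hat x^k\|_s\le R$ for $k\le p$.

Assumption (A2) covers exact data and, by Section V, filtered Poisson counts. Assumption (A3) concerns standard EM only.

**Theorem 1 (Matched iterations).** *There are constants $q_0$ and $C$, depending only on $s$ and $R$, with the following property. Under (A1)–(A3), if $q\ge q_0$, then for every $n$, every $k\le p$ and $0\le\alpha\le s$,*
$$\|x^k-f\|_\alpha+\|\hat x^k-f\|_\alpha\le C(k+1)^{\alpha-s},\tag{3}$$
$$\|x^k-\hat x^k\|_\alpha\le C\,q^{-\gamma}(k+1)^{\alpha-s},\qquad \gamma=\frac1{8s+8}.\tag{4}$$

Taking $k=nj$ compares $j$ passes of OS-EM with $nj$ iterations of EM. Their difference is a fraction $O(q^{-\gamma})$ of the worst-case reconstruction error, however large $n$ may be.

The next result supplies (A3).

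**Theorem 2 (Starting near the image).** *There are $\delta>0$, $p_0$ and $C$, depending only on $s$ and $R$, with the following property. Under (A1) and (A2), if $\|x^0-f\|_0\le\delta$ and $p\ge p_0$, then for every $q\ge1$ and $k\le p$,*
$$\|\log x^k\|_s\le C,\qquad \|x^k-f\|_0\le C(k+1)^{-s}.$$
*This holds wherever in the sequence (2) the algorithm begins. The case $n=1$ gives (A3), with a larger $R$.*

The last result shows what cannot be improved.

**Theorem 3 (Sharpness).** *Let $x^0=1$, let the data be exact, and fix $\eta>0$. There is $c=c(s,\eta)>0$ such that:*

1. *For any subsets in any order, and any $k\ge1$, some $f$ with $\|f-1\|_s\le\eta$ has $\|x^k-f\|_0\ge ck^{-s}$.*
2. *In acquisition order with $n\ge20(q+1)$, some such $f$ has*
$$\|x^n-f\|_0\ge\tfrac12\|x^0-f\|_0\ge c(q+1)^{-s}n^{-1}.$$
*Hence in this order (3) and (4) fail for every fixed $q$ as $n\to\infty$.*
3. *In bit-reversed order, the derivative of $x^k-\hat x^k$ with respect to $f$, at $f=1$, has operator norm $O(1/q)$ on $L^2$, uniformly in $n$ and $k\le p$. At $k=1$ its norm is at least $1/q-1/p$.*

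Notes:

a. The range $k\le p$ reaches the resolution limit of the data. The space $V_p$ contains a function invisible in all $p$ views, so no method has worst-case error of smaller order than $p^{-s}$.

b. Theorem 2 permits a uniform start when $f$ is within $\delta$ of a constant. For arbitrary contrast it permits the coarse filtered backprojection
$$x^0=\sum_{m<M}(m+1)(\operatorname{avg}y_\theta)_{(m)},$$
with $M$ fixed independently of $p$ and $R$ suitably enlarged. By Lemma 1 and (A2), this image differs from the truncation of $f$ to degrees below $M$ by $O(M^{s+1}p^{-s})$ in $\|\cdot\|_s$.

c. Part 3 of Theorem 3 requires no smoothness. It covers the first-order response to a faint lesion with sharp edges.

## V. Poisson Counts

Suppose that the views record independent Poisson processes of detector positions $t_j\in[-1,1]$. View $\theta$ has intensity $(\tau/p)P_\theta f$ with respect to $(2/\pi)\sqrt{1-t^2}\,dt$, so the expected total count is $\tau\int f$. Filter each view to degree below $p$:
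$$y_\theta(t)=\frac p\tau\sum_j\sum_{m<p}U_m(t_j)U_m(t),\tag{5}$$
where $U_m$ is the Chebyshev polynomial of the second kind.

**Corollary 1.** *Under (A1), the data (5) satisfy (A2), with $R$ replaced by a constant depending on $s$ and $R$, with probability at least $1-Cp^{2s+3}/\tau$.*

*Take $p$ to be a small multiple of $\tau^{1/(2s+3)}$. On this event, under the other hypotheses of Theorem 1 or Theorem 2,*
$$\|x^p-f\|_0=O(\tau^{-s/(2s+3)}).$$
*No estimator based on the counts has a better rate uniformly over $\|f-1\|_s\le\eta$, for any fixed small $\eta$.*

EM takes $p$ passes to produce $\hat x^p$, while OS-EM takes $q$ passes to produce $x^p$. By (4), the two reconstructions from the same noisy counts agree to within a fraction $O(q^{-\gamma})$ of the minimax error. Here $q$ may stay fixed as $p$ and $\tau$ grow.

## VI. Discussion

The rule does not require that one subset resemble the full data. A subset sees at most $q$ of the $m+1$ dimensions of $V_m$. However, EM needs about $m$ steps to build detail of degree $m$, whereas the bit-reversed subsets supply enough directions within about $m/q$ steps. At every scale the subsets therefore average out about $q$ times faster than the image changes. At the noise levels considered, the accuracy of the rule is controlled by the number of views per subset.

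The results have clear limits. We have not proved (A3) for a uniform start at arbitrary contrast. The exponent $\gamma$ is small and has not been optimized; Theorem 3 suggests that the true order may be $1/q$. The constants have not been evaluated. Attenuation, detector blur, unfiltered counts, edges of finite contrast and steps beyond $k=p$ are not covered.

## Appendix
## Proof of the Matching of OS-EM and EM

### Conventions and standard facts

We assume (A1), and write $a\lesssim b$ for $a\le Cb$ with $C$ depending only on $s$ and $R$. Results about (2) include EM, as the case $n=1$.

**(F1)** Projection of the sphere $S^3$ onto its first two coordinates carries uniform measure to uniform measure on the disc. It lifts $V_m$ into the spherical harmonics of degree $m$, and $\Lambda$ to $(1-\Delta)^{1/2}$. The standard Sobolev, Moser and Kato–Ponce estimates [13], [14] therefore apply:

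- $\|h\|_\infty\lesssim\|h\|_2$, and $\|h\|_\infty\lesssim D^{3/2}\|h\|_0$ for polynomials of degree below $D$.
- $\|ab\|_\alpha\lesssim\|a\|_\infty\|b\|_\alpha+\|a\|_\alpha\|b\|_\infty$ for $\alpha=2,s$.
- For these $\alpha$, if $F$ is smooth on a compact interval containing the range of $h$, then $\|F(h)\|_\alpha\le C_F(1+\|h\|_\alpha)$. The map $h\mapsto F(h)$ is Lipschitz on bounded sets of such $h$.
- $\|\Lambda^s(ab)-a\Lambda^sb\|_0\lesssim\|a\|_s\|b\|_{s-1}$.

By interpolation and duality, $\|ab\|_\alpha\lesssim\|a\|_s\|b\|_\alpha$ for $|\alpha|\le s$. Also, $\log\|h\|_\alpha$ is convex in $\alpha$.

**(F2)** The normalized Zernike polynomials $Z_{m,\mu}$, for $\mu\in I_m=\{-m,-m+2,\dots,m\}$, form an orthonormal basis of $V_m$. The operator $P_\theta$ preserves $V_m$, and acts there as the orthogonal projection onto the unit vector
$$U_{m,\theta}(r)=U_m(r\cdot e_\theta)=(m+1)^{-1/2}\sum_{\mu\in I_m}e^{-i\mu\theta}Z_{m,\mu}(r).\tag{6}$$
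With $z=r_1+ir_2$,
$$zZ_{m,\mu}=\frac{m+\mu+2}{2\sqrt{(m+1)(m+2)}}Z_{m+1,\mu+1}+\frac{m-\mu}{2\sqrt{m(m+1)}}Z_{m-1,\mu+1},\tag{7}$$
the last term being absent for $m=0$. Conjugation gives the formula for $\bar z$. See [15], [16].

### Notation

Put $\langle a,b\rangle_f=\int fab$. The norm $\|\cdot\|_f$ is equivalent to $\|\cdot\|_0$. In this inner product the orthogonal projection onto ridge functions is
$$Q_\theta v=P_\theta(fv)/P_\theta f.$$
Let $B_k=\operatorname{avg}_{S_k}Q_\theta$ and $B=\operatorname{avg}Q_\theta$. For an interval $J$ of steps, $\Pi_J$ is the ordered product of the operators $\mathrm{Id}-B_k$, $k\in J$. It does not increase $\|\cdot\|_f$.

A *family* $g$ on $J$ assigns a ridge function $g^k_\theta$ at angle $\theta$ to each $k\in J$ and $\theta\in S_k$. Write
$$\bar g^k=\operatorname{avg}_{S_k}g_\theta^k,\qquad |g|^2=\sum_{k\in J}\operatorname{avg}_{S_k}\|g^k_\theta\|_0^2 .$$
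If $g_\theta^k=\zeta_\theta$ depends only on $\theta$, counting passes gives
$$|\zeta|^2\le\Big(\frac{|J|}p+\frac1q\Big)\sum_\theta\|\zeta_\theta\|_0^2.\tag{8}$$
Finally, let $\omega_m=1/(m+1)+1/p$, and let $\Omega$ multiply $V_m$ by $\omega_m$.

### Estimates on windows

**Lemma 1 (Equally spaced views).** *Consider $N$ angles with spacing $\pi/N$.*

1. *For a progression $I$ of integers with step 2, the matrix $E_I(\theta,\theta')=\sum_{\mu\in I}e^{i\mu(\theta-\theta')}$ satisfies $\|E_I-|I|\,\mathrm{Id}\|\le N$.*
2. *On $V_m$, the mean of $P_\theta$ over these angles has norm at most $1/N+1/(m+1)$. It equals $\mathrm{Id}/(m+1)$ if $N>m$. For ridge functions $g_\theta\in V_m$, the squared norm of their mean is at most $1/N+1/(m+1)$ times the mean of their squared norms.*
3. *On a window of length $L$, the family $(P_\theta h)$ satisfies*
$$|(P_\theta h)|^2\le L\|\Omega^{1/2}h\|_0^2+q^{-1}\|h\|_0^2.$$

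*Proof:* The vectors $(e^{i\mu\theta})_\theta$, $\mu\in I$, have squared length $N$. They are parallel when the indices agree modulo $2N$, and orthogonal otherwise. So the eigenvalues of $E_I$ are $N\lfloor|I|/N\rfloor$ or $N\lceil|I|/N\rceil$, proving 1.

By (6), the Gram matrix of the $U_{m,\theta}$ is $E_{I_m}/(m+1)$. This gives both bounds in 2. The identity follows by averaging the matrix entries $e^{i(\mu-\mu')\theta}/(m+1)$ of $P_\theta$. For 3, take $N=q\min(L,n)$ and note that $L/N\le1/q+L/p$. ■

The next proof splits a triangular matrix into dyadic blocks. For general matrices, triangular truncation costs a logarithm; see [17]. Here the blocks decrease geometrically.

**Lemma 2 (Triangular sums).** *Let $g,\psi$ be families on a window $J$. Suppose that $\psi_{(m)}$ vanishes outside the first $L_m$ steps, where $L_m\le|J|$ is a power of two. Then*
$$\Big|\sum_{j<k}\langle\bar g^j,\bar\psi^k\rangle_f\Big|\lesssim|g|\Big(\sum_mL_m^2\omega_m^2|\psi_{(m)}|^2\Big)^{1/2}.$$
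*If every $L_m=|J|$, the same bound holds for the sum over $j>k$.*

*Proof:* Fix $m$ and a progression $I\subseteq I_m$. Consider the matrix with rows $(j,\theta)$, columns $(k,\theta')$ and entries $\mathbf 1_{j<k}E_I(\theta,\theta')$, where $j,k$ range over the first $L_m$ steps.

Each pair $j<k$ lies in the two halves of exactly one subwindow. Let these halves have length $L$. If $2L\le n$, the corresponding block is an off-diagonal block of $E_I$ on $2Lq$ equally spaced angles, so its norm is at most $2Lq$. If $L\ge n$, its norm is at most $(L/n)(m+1+p)$. Both bounds are at most $2Lq(m+1)\omega_m$. Blocks with the same $L$ have disjoint rows and disjoint columns. Summing over $L$, the matrix has norm at most
$$2L_mq(m+1)\omega_m.\tag{9}$$

Now replace the weight $f$ by a polynomial $a$ of degree below $D$. Iterating (7) and its conjugate gives
$$aZ_{m,\mu}=\sum_{|\sigma|,|\nu|<D}c_{\sigma\nu}(m,\mu)Z_{m+\sigma,\mu+\nu}.$$
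For fixed $m$, each coefficient agrees on $I_m$ with a polynomial in $\mu$ of degree below $D$. This includes the ends of $I_m$, because any step of the recurrence that leaves the admissible indices has coefficient zero.

As matrix entries of multiplication by $a$, the coefficients are bounded by $\|a\|_\infty$. Their real and imaginary parts have at most $D$ monotone runs on $I_m$. By summation by parts, $c_{\sigma\nu}(m,\cdot)$ is therefore a combination of indicators of initial segments of $I_m$, with total absolute weight at most $5D\|a\|_\infty$.

By (6),
$$\int aU_{m+\sigma,\theta}U_{m,\theta'}=\frac{\sum_\nu e^{i\nu\theta}\sum_\mu c_{\sigma\nu}(m,\mu)e^{i\mu(\theta-\theta')}}{\sqrt{(m+1)(m+\sigma+1)}}.$$
Absorb $e^{i\nu\theta}$ into the coefficients of $g$. Apply (9), and use $m+1\le D(m+\sigma+1)$. The contribution of one triple $(m,\sigma,\nu)$ to the triangular sum is at most
$$10D^{3/2}\|a\|_\infty L_m\omega_m\,|g_{(m+\sigma)}|\,|\psi_{(m)}|.$$
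Sum over $m$ by Cauchy–Schwarz, and then over the fewer than $4D^2$ pairs $(\sigma,\nu)$. The lemma follows for the weight $a$, with constant $40D^{7/2}\|a\|_\infty$.

Finally, write $f=\sum_Df_D$ over powers of two, where $f_D$ contains the degrees with $D/2<m+1\le D$. By (F1), $\|f_D\|_\infty\lesssim D^{3/2-s}$. The constants are summable because $s>5$. The proof for $j>k$ is identical. ■

**Lemma 3 (Window balance).** *On a window $J$ of length $L$, the operator $\sum_{k\in J}B_k-LB$ has norm $\lesssim1/q$ on $L^2$.*

*Proof:* The operator is zero if $L\ge n$. Otherwise put $N=Lq$. We must show that the means of $Q_\theta$ over $N$ and over $p$ equally spaced angles differ by $O(1/N)$. We may assume that $N$ is large.

Let $f'$ be the truncation of $f$ to degrees below $\sqrt N$. Then $\|f-f'\|_\infty\lesssim1/N$. A geometric series gives a polynomial $F$ of degree $O(\log N)$ that approximates $1/t$ to within $1/N$ on $[\frac12\min f,\,2\max f]$. Hence $w_\theta=F(P_\theta f')$ is uniformly within $O(1/N)$ of $1/P_\theta f$. It is a ridge polynomial of degree at most $N/4$, and by (6) it has trigonometric degree at most $N/2$ in $\theta$.

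It remains to compare the two means of $w_\theta P_\theta h$, for $h\in L^2$. If $h$ has degree below $N/2$, this is a $\pi$-periodic trigonometric polynomial in $\theta$ of degree below $2N$, so the means agree. If $h$ contains only degrees at least $N/2$, then $w_\theta P_\theta h$ contains only degrees at least $N/4$. Two applications of Lemma 1(2) then bound each mean by $C\|h\|_0/N$. ■

The decomposition in the next proof follows the theory of subspace corrections [18].

**Lemma 4 (Window contraction).** *There are constants $\rho<1$ and $t_0$ such that:*

1. *On a window $J$ of length $K\le p$,*
$$\|\Pi_Jv\|_f\le\rho\|v\|_f+CK^{-s}\|v\|_s.$$
2. *Let $t\in[t_0,p]$ be a power of two. Suppose that a sequence over $t$ consecutive steps has $\|v^k\|_s\le X$, and that $\|v^l-\Pi_{[k,l)}v^k\|_f\lesssim Xt^{-s}$ for all $k\le l$ in this range. Then*
$$\|v^{\rm last}\|_f\le2^{-s-1}\|v^{\rm first}\|_f+CXt^{-s}.$$

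*Proof:* Let $v^{k+1}=v^k-B_kv^k$ start from $v$, and put $g^k_\theta=Q_\theta v^k$. By convexity and Pythagoras,
$$|g|^2\lesssim\|v\|_f^2-\|\Pi_Jv\|_f^2.\tag{10}$$

Let $\phi$ be the truncation of $v$ to degrees below $K$. For $m<K$, let $L_m$ be the least power of two that is at least $m+1$. Define $\psi_{(m)}$ to be $(m+1)L_m^{-1}P_\theta\phi_{(m)}$ on the first $L_m$ steps, and zero afterwards. Lemma 1(2) gives $\sum_k\bar\psi^k=\phi$ and $|\psi|\le\|\phi\|_0$. Also $L_m\omega_m\le3$.

Since $v=v^k+\sum_{j<k}\bar g^j$, Lemma 2 gives
$$\langle v,\phi\rangle_f=\sum_k\operatorname{avg}_{S_k}\langle g^k_\theta,\psi^k_\theta\rangle_f+\sum_{j<k}\langle\bar g^j,\bar\psi^k\rangle_f\lesssim|g|\,\|v\|_0 .$$
Thus $\|v\|_f\lesssim|g|+K^{-s}\|v\|_s$. With (10), this proves 1.

For 2, choose a power of two $t_0$ with $\rho^{t_0-1}\le2^{-s-1}$. The $t$ steps consist of $t_0-1$ or $t_0$ windows of length $t/t_0$, and at most two end pieces. Apply part 1 to each window, and $\|\Pi_Jv\|_f\le\|v\|_f$ to the end pieces. ■

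### The linear recursion

Let $\psi$ be a family, and let the $h^k$ be arbitrary. Consider
$$v^{k+1}=v^k-B_kv^k+\bar\psi^k+h^k\tag{11}$$
on an interval $J$, with initial value $v$ and final value $v'$. If $h^k=0$, convexity and orthogonality give
$$\|v^{k+1}\|_f^2\le\operatorname{avg}_{S_k}\big(\|v^k-Q_\theta v^k\|_f^2+\|\psi^k_\theta\|_f^2\big).$$
Hence, by linearity,
$$\|v'-\Pi_Jv\|_f\lesssim|\psi|+\sum_k\|h^k\|_0.\tag{12}$$

Since $\Lambda$ commutes with $P_\theta$, the commutator
$$\kappa^k_\theta=Q_\theta\Lambda^sv^k-\Lambda^sQ_\theta v^k$$
is a ridge function. Applying (F1) to the multipliers $f$ and $1/P_\theta f$ gives $\|\kappa_\theta^k\|_0\lesssim\|v^k\|_{s-1}$. Thus $\Lambda^sv^k$ obeys (11), with family $\Lambda^s\psi+\kappa$ and additive term $\Lambda^sh^k$. By (12),
$$\|v'\|_s\lesssim\|v\|_s+|\Lambda^s\psi|+\sum_k\|h^k\|_s+\Big(\sum_k\|v^k\|_{s-1}^2\Big)^{1/2}.\tag{13}$$

In the next two propositions the recursion may begin anywhere in the sequence (2), and $k$ counts steps from that point. Write $[h]_k=\|h\|_s+(k+1)^s\|h\|_0$.

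**Proposition 1 (Decay).** *Over at most $p$ steps of (11),*
$$[v^k]_k\lesssim Y:=\|v^0\|_s+|\Lambda^s\psi|+p^s|\psi|+\sum_j[h^j]_j .$$

*Proof:* Put $X_k=Y+\max_{j\le k}\|v^j\|_s$. By (12), Lemma 4(2) applies on $[t,2t]$ with $X=X_{2t}$. Induction over powers of two gives $t^s\|v^t\|_0\lesssim X_t$. Using (12) between these times gives $(k+1)^s\|v^k\|_0\lesssim X_k$.

By interpolation, $\|v^k\|_{s-1}\lesssim X_k/(k+1)$. Then (13) yields
$$X_k^2\lesssim Y^2+\sum_{j<k}X_j^2/(j+1)^2,$$
and Gronwall's inequality gives $X_k\lesssim Y$. ■

In particular, the operators $(\mathrm{Id}-B)^k$, $k\le p$, are uniformly bounded in $\|\cdot\|_s$. They are self-adjoint contractions for $\langle\cdot,\cdot\rangle_f$. By interpolation, duality and (F1),
$$\|(\mathrm{Id}-B)^kh\|_\alpha\lesssim\|h\|_\alpha\qquad(|\alpha|\le s,\ k\le p).\tag{14}$$

**Proposition 2 (Linear matching).** *Let $\|v^0\|_0\le Y$, and let the ridge functions $\zeta_\theta$ satisfy $\sum_\theta\|\zeta_\theta\|_0^2\le Y^2$. With $u^0=v^0$, define*
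$$v^{k+1}=v^k-B_kv^k+\operatorname{avg}_{S_k}\zeta_\theta,\qquad u^{k+1}=u^k-Bu^k+\operatorname{avg}\zeta_\theta.$$
*Then $\|v^T-u^T\|_0\lesssim q^{-1/32}Y$ for $T\le p$.*

*Proof:* Take $Y=1$. By (8) and (12), both sequences are bounded, so we may assume that $q$ is large. Set
$$\ell=q^{3/4},\qquad A=q^{1/8},\qquad M=T/A.$$

If $T<2\ell n$, then (8) and (12) show that $\zeta$ affects each result by $O(q^{-1/8})$. So we may assume that $\zeta=0$ or $T\ge2\ell n$. If $T<2\ell$, Lemma 3 with $L=1$ bounds the difference by $CT/q$. So assume also that $T\ge2\ell$.

By linearity, we may treat separately the parts of $v^0$ and $\zeta$ with $m+1\le M$ and with $m+1>M$.

*Low degrees.* We show that both results are small. For either sequence, let $X$ be its largest $\|\cdot\|_s$ norm. By (13) and interpolation,
$$X\lesssim M^s+\sqrt T\,X^{1-1/s}.$$
Since $\sqrt T\le M$, this gives $X\lesssim M^s$.

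Use windows whose length $K$ lies in $(T/(2\sqrt A),\,T/\sqrt A]$. The interval contains at least $\sqrt A-2$ of them, and at most two shorter end pieces. By Lemma 4(1), (8) and (12), each window multiplies the bound on $\|\cdot\|_f$ by $\rho$ and adds at most
$$C(M/K)^s+C(K/p+1/q)^{1/2}\lesssim A^{-1/4}.$$
Each end piece adds $O(A^{-1/4})$. The final norm is therefore
$$\lesssim\rho^{\sqrt A-2}+A^{-1/4}\lesssim q^{-1/32}.$$

*High degrees.* For these degrees $\omega_m\le2/M$. Lemma 1(2) gives $T\|\operatorname{avg}\zeta_\theta\|_0\lesssim\sqrt A$. Since
$$u^k=(\mathrm{Id}-B)^ku^0+\sum_{j<k}(\mathrm{Id}-B)^j\operatorname{avg}\zeta_\theta,$$
estimate (14) in negative norms, together with (F1), gives
$$\|\Omega^\alpha(fu^k)\|_0\lesssim\sqrt A\,M^{-\alpha}\qquad(0\le\alpha\le3/2).\tag{15}$$

Let $L$ be the power of two in $(T/(2\ell),\,T/\ell]$. If $\zeta\ne0$, then $L\ge n$. Divide the interval into at most $2\ell$ windows of length $L$, and at most two end pieces.

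On each piece, start both recursions from the current value $h$ of $u$, and put $\psi_\theta=\zeta_\theta-Q_\theta h$. Multiplication by $1/P_\theta f$ is bounded for the norm $\|\Omega\,\cdot\|_0$, by (F1). Lemma 1(3), (8) and (15) therefore give, for either algorithm,
$$|\psi|\lesssim A\ell^{-1/2},\qquad |\Omega\psi|\lesssim M^{-1}A\ell^{-1/2}.\tag{16}$$
Here we used $L/M\le A/\ell$ and $1/q\le A/\ell$.

The displacement from $h$ solves (11) from zero, with family $\psi$. On an end piece it is therefore $O(A\ell^{-1/2})$.

On a full window, write the displacement as $c^k+b^k$, where $c^k$ is the sum of $\bar\psi^j$ over the earlier steps of the window. Then $b^k$ starts from zero and satisfies
$$b^{k+1}=b^k-B_kb^k-B_kc^k.$$
Let $g^k_\theta=Q_\theta c^k$. By Lemma 2,
$$|g|^2\lesssim\sum_k\langle\bar g^k,c^k\rangle_f\lesssim|g|\,L\,|\Omega\psi|.$$
By (12) and (16), the final value of $b$ is $O(A^2\ell^{-3/2})$. This holds for both algorithms.

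In the final values of $c$, the contributions of $\zeta$ agree exactly. By Lemma 3 and (15), the remaining contributions differ by $O(\sqrt A/q)$.

The OS recursion does not increase distances in $\|\cdot\|_f$, so the differences on successive pieces at most add. Their total is
$$\lesssim A^2\ell^{-1/2}+\ell\sqrt A/q\lesssim q^{-1/8}.\qquad■$$

### Proof of Theorem 2

Put $v^k=x^k/f-1$ and $\zeta_\theta=\xi_\theta/P_\theta f$. By (F1), $\zeta$ satisfies (A2) with a different constant. In particular, $\|\zeta_\theta\|_s\lesssim1$ and $\|\zeta_\theta\|_2\lesssim p^{2-s}$, so the data are positive for large $p$. Step (1) is exactly
$$v^{k+1}=v^k-B_kv^k+\operatorname{avg}_{S_k}\zeta_\theta+N_k(v^k),\tag{17}$$
where
$$N_k(v)=\operatorname{avg}_{S_k}\frac{(\zeta_\theta-Q_\theta v)(v-Q_\theta v)}{1+Q_\theta v}.$$

Let $\epsilon_k=\|v^k\|_2+\max_\theta\|\zeta_\theta\|_2$. When $\epsilon_k$ is small, (F1) gives
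$$\|N_k(v^k)\|_0\lesssim\epsilon_k\|v^k\|_0,\qquad\|N_k(v^k)\|_s\lesssim\epsilon_k(1+\|v^k\|_s).\tag{18}$$

Suppose inductively that $\sum_{j<k}\epsilon_j\le c$, for a small constant $c$. Put $H=\max_{j\le k}[v^j]_j$. Proposition 1, (8) and (18) give $H\lesssim1+c(1+H)$. For small $c$, therefore, $H\lesssim1$. In the same way, (12) gives $\max_{j\le k}\|v^j\|_0\lesssim\delta+p^{-s}$.

By interpolation, $\|v^j\|_3\lesssim(j+1)^{-2}$. Hence
$$\|v^j\|_2\le\|v^j\|_0^{1/3}\|v^j\|_3^{2/3}\lesssim(\delta+p^{-s})^{1/3}(j+1)^{-4/3}.$$
It follows that
$$\sum_{j\le k}\epsilon_j\lesssim(\delta+p^{-s})^{1/3}+p^{3-s}.$$
The sum is at most $c$ if $\delta$ is small and $p$ is large, which completes the induction. Thus $[v^k]_k\lesssim1$ and $\|v^k\|_\infty\le1/2$ for all $k\le p$. Both assertions follow from (F1). ■

### Proof of Theorem 1

**Lemma 5 (One step).** *Assume (A2), with $p$ large. Let $\|\log x\|_s,\|\log x'\|_s\lesssim1$, and put*
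$$d=\|x-x'\|_0+\frac1q,\qquad\phi=\operatorname{avg}_{S_k}\frac{y_\theta}{P_\theta x},\qquad\phi'=\operatorname{avg}\frac{y_\theta}{P_\theta x'}.$$
*Then $\|\phi-\phi'\|_0\lesssim d$ and $\|\log\phi-\log\phi'\|_s\lesssim d^{1/(2s+1)}$.*

*Proof:* Removing the noise and replacing $x'$ by $x$ changes the means by $O(d)$ in $L^2$. By (6), the function $\theta\mapsto P_\theta f/P_\theta x$ is Lipschitz into $L^2$. Both of its means are therefore within $O(1/q)$ of its mean over $[0,\pi)$. This proves the first bound.

For the second, we may assume $d\le1$. Put $M=d^{-2/(2s+1)}$. Degrees with $m+1\le M$ contribute $O(M^sd)$ to $\|\phi-\phi'\|_s$. The ratios being averaged are ridge functions bounded in $\|\cdot\|_s$. So, by Lemma 1(2), the other degrees contribute $O((1/q+1/M)^{1/2})$. Both contributions are $O(d^{1/(2s+1)})$. Since $\phi$ and $\phi'$ are bounded below, (F1) permits taking logarithms. ■

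*Reaching a neighbourhood of $f$.* Let $D(a,b)=\int\{a\log(a/b)-a+b\}$. Jensen's inequality, used as in the appendix of [1], gives
$$D(f,\hat x^k)-D(f,\hat x^{k+1})\ge\operatorname{avg}D(P_\theta f,P_\theta\hat x^k)-\operatorname{avg}D(P_\theta f,y_\theta).$$
All the functions here are bounded above and below, so $D$ is comparable to squared $L^2$ distance. Summing over $k<j_0\le p$ shows that some $j<j_0$ has
$$\operatorname{avg}\|P_\theta(\hat x^j-f)\|_0^2\lesssim1/j_0+p^{-2s}.$$
By Lemma 1(2) and (A3), for every $M\le p$,
$$\|\hat x^j-f\|_0^2\lesssim M(1/j_0+p^{-2s})+M^{-2s}.$$

Let $\delta$ be the constant of Theorem 2 for $R+1$. Choose $M$, then $j_0$, then $q_0$, so that $\|\hat x^j-f\|_0\le\delta/2$.

By Lemma 5 and induction, $\|\log x^k-\log\hat x^k\|_s\to0$ as $q\to\infty$, uniformly for $k\le j_0$ and uniformly in $n$ and the data. After enlarging $q_0$, Theorem 2 applies to both algorithms from step $j$.

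With $v^k=x^k/f-1$ and $u^k=\hat x^k/f-1$, we obtain
$$[v^k]_k+[u^k]_k+\|\log x^k\|_s\lesssim1\qquad(k\le p).\tag{19}$$
Interpolation gives (3). The denominators in $N_k$ are now bounded below at every step. So (18) holds throughout for both algorithms, with $\epsilon_k\lesssim(k+1)^{-3}$.

*Early steps.* Put $d^k=v^k-u^k$. The expression defining $N_k$ vanishes to second order at $v=\zeta=0$. Hence
$$\|N_k(v^k)-N_k(u^k)\|_f\lesssim(k+1)^{-3}\|d^k\|_f.$$
By Lemma 5, an OS step and an EM step from $\hat x^k$ differ by $O(1/q)$. Therefore
$$\|d^{k+1}\|_f\le\big(1+C(k+1)^{-3}\big)\|d^k\|_f+C/q,$$
and so $\|d^k\|_0\lesssim k/q$. Summing the second bound of Lemma 5 over the factors in (1) gives
$$\|d^k\|_s\lesssim k(k/q)^{1/(2s+1)}.$$

Let $K$ be the least power of two that is at least $q^{2\gamma}=q^{1/(4s+4)}$. For large $q_0$ we have $t_0\le K\le p$. The last two bounds give
$$[d^k]_k\lesssim q^{-\gamma}\qquad(k\le K).\tag{20}$$

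*Later steps, highest norm.* From step $K$ onwards, $\Lambda^sv^k$ and $\Lambda^su^k$ obey the two recursions of Proposition 2 with noise $\Lambda^s\zeta$, apart from the commutator families $\kappa$ and the nonlinear terms. By (12), (18) and (19), omitting these changes each sequence by at most
$$C\Big(\sum_{k\ge K}k^{-2}\Big)^{1/2}+C\sum_{k\ge K}k^{-3}\lesssim K^{-1/2}\le q^{-\gamma}.$$
By (20), the initial values differ by $O(q^{-\gamma})$, and the linear OS recursion does not enlarge this difference. Proposition 2 applies with $Y\lesssim1$. Since $\gamma<1/32$,
$$\|d^k\|_s\lesssim q^{-\gamma}\qquad(k\le p).\tag{21}$$

*Later steps, mean square norm.* Let $K\le t\le k\le l\le\min(2t,p)$. Between steps $k$ and $l$, the nonlinear terms contribute $O(t^{-s-2})$ to either sequence.

Apply Proposition 2 from the initial value $u^k$, with noise $\zeta$. By (19) and (A2), we may take $Y\lesssim t^{-s}$. This gives
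$$\|d^l-\Pi_{[k,l)}d^k\|_f\lesssim(q^{-1/32}+t^{-2})t^{-s}\lesssim q^{-\gamma}t^{-s}.\tag{22}$$
By (21), (22) and Lemma 4(2), for powers of two $t$ with $K\le t\le p/2$,
$$\|d^{2t}\|_f\le2^{-s-1}\|d^t\|_f+Cq^{-\gamma}t^{-s}.$$

Induction from (20), with (22) between powers of two, gives $\|d^k\|_0\lesssim q^{-\gamma}(k+1)^{-s}$ for all $k\le p$. Interpolating with (21) and multiplying by $f$ proves (4). ■

### Proof of Theorem 3

In this proof $B_k$, $B$ and $\Pi$ are formed with $Q_\theta=P_\theta$. Let $f=1+h$ and $e^k=x^k-f$. For any subsets,
$$e^{j+1}=(\mathrm{Id}-B_j)e^j-\operatorname{avg}_{S_j}\Big(\frac{x^j}{P_\theta x^j}-1\Big)P_\theta e^j.$$
The operator $\mathrm{Id}-B_j$ is a contraction in every $\|\cdot\|_\alpha$. If $k\|h\|_2$ is small, induction and (F1) give $\|e^j\|_\alpha\le2\|h\|_\alpha$ for $\alpha=0,2$ and $j\le k$. They also give
$$\|e^k+\Pi_{[0,k)}h\|_0\le Ck\|h\|_2\|h\|_0\le\tfrac18\|h\|_0.\tag{23}$$

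*Part 1.* Work on $V_m$ with $m+1=4k$. Each $B_j$ is positive with trace one. Multiplying a contraction by $\mathrm{Id}-B_j$ therefore lowers its squared Hilbert–Schmidt norm by at most 2. So $\Pi_{[0,k)}$ has squared Hilbert–Schmidt norm at least $2k$, and operator norm at least $1/\sqrt2$.

Choose an extremal $h$ with $\|h\|_s$ a small constant, and apply (23).

*Part 2.* By (6), each $B_k$ preserves the plane spanned by $\operatorname{Re}z^q$ and $\operatorname{Im}z^q$. Its eigenvalues there are $0$ and $2/(q+1)$. In acquisition order the eigenvectors turn through $\pi/n$ at each step.

Start the linear recursion from a unit null vector of $B_0$ in this plane. Let $b_k$ be its component, just before step $k$, along the other eigenvector of $B_k$. With $\lambda=1-2/(q+1)$, we have
$$|b_{k+1}|\le\lambda|b_k|+\pi/n,\qquad\text{so}\qquad|b_k|\le\frac{\pi(q+1)}{2n}.$$
Step $k$ lowers the squared norm by $(1-\lambda^2)b_k^2$. The loss over a pass is therefore at most $\pi^2(q+1)/n\le1/2$.

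Take $h$ along the initial null vector, with $\|h\|_s$ a small multiple of $1/n$, and apply (23). For this image, $n$ EM iterations have error $O(n^{-s})$ by Theorem 2. Hence both (3) and (4) fail.

*Part 3.* By (23), the derivative is $(\mathrm{Id}-B)^k-\Pi_{[0,k)}$. We may assume that $q$ is large, and work on one space $V_m$.

Let $L$ be the least power of two with $Lq\ge\min(m+1,p)$. By Lemma 1(2), $\sum_JB_j=LB$ on every window of length $L$. If $L=1$, the derivative vanishes on $V_m$. Otherwise $\|LB\|\le L\omega_m\le4/q$.

Start a window from a unit vector $h$. Put $g^j_\theta=P_\theta v^j$ and $g^\circ_\theta=P_\theta h$, where $v^j$ is the linear iterate. Then $|g^\circ|\le2q^{-1/2}$, and Lemma 2 gives $|g-g^\circ|\lesssim|g|/q$. Hence $|g|\lesssim q^{-1/2}$ and $|g-g^\circ|\lesssim q^{-3/2}$.

On this window the map $g\mapsto\sum_j\bar g^j$ has norm $\|LB\|^{1/2}\le2q^{-1/2}$. It follows that
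$$\Pi_J=\mathrm{Id}-LB+O(q^{-2})=(\mathrm{Id}-B)^L+O(q^{-2}).$$
For the same reason, an incomplete window contributes $O(1/q)$.

If $m\ge p$, there are at most $q$ full windows. If $m<p$, the error on window $j$ is applied to an EM iterate of norm at most $(1-1/(m+1))^{jL}\le e^{-j/q}$. In both cases the total is $O(1/q)$.

Finally, on $V_m$ the operator $B_0$ has trace one and rank at most $q$, while $\|B\|\le\omega_m$. Letting $m\to\infty$ gives $\|B_0-B\|\ge1/q-1/p$. ■

### Proof of Corollary 1

The mean of (5) is the truncation of $P_\theta f$ to degrees below $p$. By Lemma 1(2), the truncation error alone gives a sum in (A2) of at most $4\|f\|_s^2$.

In each of the $p$ views, each of the $p$ random coefficients has variance at most $p\|f\|_\infty/\tau$. So the sum in (A2) for the centred noise has expectation at most $2\|f\|_\infty p^{2s+3}/\tau$. Markov's inequality and the triangle inequality prove the first assertion. The error bound follows on taking $k=p$.

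The lower bound is of the kind established by Johnstone and Silverman [19]. We give the argument for our smoothness class. Let $\phi_j$ be the real orthonormal Zernike functions with $M\le m<2M$. Their number is of order $M^2$. Consider the images
$$1+\epsilon\sum_j\pm\phi_j,\qquad\epsilon=cM^{-s-1}.$$
For small $c$, they satisfy $\|f-1\|_s\le\eta$ and $f\ge1/2$.

By (6), $\|P_\theta\phi_j\|_0^2\le2/M$ for every $\theta$. Changing one sign therefore changes the law of the counts by a Kullback–Leibler divergence of $O(\tau\epsilon^2/M)$. This is bounded when $M=\lceil\tau^{1/(2s+3)}\rceil$.

By Assouad's lemma [20, Theorem 2.12], any estimator then misidentifies a fixed fraction of the signs in expectation, for one of these images. Its error is consequently at least a constant times $M\epsilon$, with probability bounded away from zero. This is of order $\tau^{-s/(2s+3)}$. ■
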